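# Learning the Whole Teacher from One Ratio: Polynomial-Time Distillation of Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher's relative probabilities among incorrect classes are widely regarded as the useful part of its soft labels. How much of a deep teacher they contain, and whether a student can obtain it efficiently, has remained unclear. We prove that for pre-norm Transformers they contain the entire hidden computation. From queries to the ratio of two fixed class probabilities, a polynomial-time algorithm builds a student that reproduces every residual state of the teacher exactly, on all inputs of all lengths. The theorem covers arbitrary depth, multi-head softmax attention with rotary positions, gated feed-forward layers and RMS normalization. Its assumptions are explicit nondegeneracy conditions that hold for almost all weights. Each query consists of two continuous tokens of polynomial norm, and each answer needs polynomially many bits. The proof uses normalization against depth. On inputs of large norm, all layers contribute additively to first order, and their units can be separated by their complex poles. A mixed second derivative then makes each attention head report on the residual stream at its own layer, which restores the order.

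**Keywords:** knowledge distillation, conditional knowledge, Transformers, query learning, exact recovery.

## 1 Introduction

Knowledge distillation trains a student on a teacher's predicted probabilities (Hinton et al., 2015). This signal has two parts: confidence in the correct class, and the conditional distribution over the other classes (Zhao et al., 2022). Yuan and Tao (2026) showed that the second part stays learnable even when preserving the student's margins blocks closer imitation.

Their convergence theorem concerns the logits of individual examples. The purpose of distillation is to learn a function, including its values on unseen inputs. For deep teachers this is much harder. Students often fail to match them despite sufficient capacity (Stanton et al., 2021), and learning general ReLU networks of constant depth is cryptographically hard even with queries (Chen et al., 2022).

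We therefore ask: *How much of a deep teacher can be learned from its conditional probabilities, and how does the cost grow with depth?*

**The starting observation is that normalization lets the student control the strength of every layer.** A pre-norm layer reads the direction of the residual stream and adds a bounded vector to it. If the input is large, no layer changes that direction much. To first order, every layer then reads the input itself, and the deep teacher behaves like one wide layer.

**The answer is that one probability ratio reveals the whole hidden computation at polynomial cost.** The contributions are as follows.

- **Exact distillation at any depth.** We recover every head, every neuron and their order, with a proved bound on bit complexity (Theorem 2). The weights need not be random or small.
- **Separation of smooth units.** We decompose a sum of sigmoid-gated units from approximate values on a circle, however many units it contains (Theorem 3).
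- **Hidden states from a scalar output.** We turn the teacher's attention heads into probes of its intermediate states (Proposition 2).

## 2 Related work

**Distillation theory.** Phuong and Lampert (2019) analyze distillation of linear teachers. Boix-Adserà (2024) formulates a computational theory and distills networks that implicitly compute juntas or decision trees. Yuan and Tao (2026) determine the confidence increase needed to match a conditional distribution without losing any margin. We study how to learn that distribution as a function of the input.

**Learning networks from queries.** Rigorous polynomial-time algorithms are known for one hidden ReLU layer (Chen et al., 2021), for two hidden layers under general-position assumptions (Daniely and Granot, 2023), and for single-head attention (Bhattamishra et al., 2026). The last work uses the fact that attention over two tokens is a sigmoid, as we do.

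Cryptanalytic methods reach deeper ReLU networks, supported by heuristic analysis and experiments (Carlini et al., 2020; Canales-Martínez et al., 2024). For Transformers, Carlini et al. (2024) extract the output projection, and Hasan and Vassilev (2026) study smooth feed-forward blocks. The recent preprint arXiv:2612.10685 also addresses extraction from deep Transformers. We have not been able to compare its statements with ours. Subject to that comparison, we know of no earlier polynomial-time guarantee for Transformers of unbounded depth.

**Poles and path expansions.** Identifying a network through the poles of its continuation is due to Fefferman (1994), who proved uniqueness for generic deep tanh networks without a complexity bound. Expansions of residual networks into short paths appear in Veit et al. (2016) and Elhage et al. (2021). Our continuation argument is a finite-precision form of Nuttall's (1970) analysis of Padé approximants.

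## 3 What the student sees and what it must learn

**The teacher.** We use the bias-free pre-norm architecture of Touvron et al. (2023). Its input is a sequence $x_1,\dots,x_T\in\mathbb R^n$, with $n\ge5$. Put
$$N(x)=\frac{x}{\sqrt{\|x\|^2+\gamma}},\qquad \sigma(t)=\frac1{1+e^{-t}},$$
where $\gamma>0$ is known. Normalization gains and fixed scale factors are absorbed into the weights.

Each of the $L$ layers has an attention sublayer with at least one head, followed by a feed-forward sublayer with at least one neuron. We call heads and neurons *units*. A sublayer computes $\xi_i=N(x_i)$ and adds the outputs of its units to $x_i$.

- A **head** has matrices $Q,K,V,O^\top\in\mathbb R^{d\times n}$ and $R\in\mathbb R^{d\times d}$. With $A_r=Q^\top R^rK$ and $C=OV$, its output at position $i$ is
$$\sum_{j\le i}\operatorname{softmax}_j\big(\xi_i^\top A_{i-j}\xi_j\big)\,C\xi_j .$$
A block rotation $R$ gives rotary positions, and $R=I$ gives no positional encoding. Write $S=\operatorname{sym}A_0=(A_0+A_0^\top)/2$.

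- A **neuron** has vectors $w,u,v\in\mathbb R^n$. Its output at position $i$ is
$$(w^\top\xi_i)\,\sigma\big(\varphi(w^\top\xi_i)\big)\,(u^\top\xi_i)\,v .$$
Here $\varphi(t)=c_1t+c_3t^3$, with fixed rational constants $c_1>0$ and $c_3\ge0$. This includes SwiGLU and the tanh form of GeGLU.

The logits are $z=UN(x_T)$, evaluated after the last layer. There are at most $s$ units, and all weights are integer multiples of $1/D$. We fix $B\ge2$ such that $\gamma$ and the norms of all weight matrices and vectors are at most $B$, and every $\|w\|$ and $\|S\|$ is at least $1/B$.

**The signal.** Fix two classes, say 1 and 2. The student may query
$$f(x_1,\dots,x_T)=z_1-z_2=a^\top N(x_T),$$
where $a$ is the difference of the first two rows of $U$. For any label $y\notin\{1,2\}$, this equals $\log(q_1/q_2)$, where $q=\operatorname{softmax}(z_{\neg y})$ is the conditional distribution over incorrect classes. A query specifies rational inputs and a precision $b$. The answer may have any error of size at most $2^{-b}$, and $b$ is charged to the running time.

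**Which teachers are covered.** Call the teacher *nondegenerate* if the following hold.

1. The vectors $w$ of distinct neurons are not proportional. Neither are the matrices $S$ of distinct heads.
2. For each head, the stacked matrix $\binom QK$ has full row rank and $R$ is invertible. For each neuron, $a^\top v\ne0$.
3. Within each layer, no nontrivial linear combination of the heads' forms $\xi^\top C\xi$ is divisible by $\|\xi\|^2$. The same holds for the neurons' forms $(w^\top\xi)(u^\top\xi)(v^\top\xi)$.

These conditions can be checked by linear algebra. Some condition is needed for recovery, since two units could cancel. The ones above place no limit on depth.

**Proposition 1 (Almost every teacher is covered).** *Suppose $2d\le n$ and each layer has at most $\binom n2$ heads and $\binom{n+1}3$ neurons. Draw the weights independently, each uniformly from an arbitrary set of at least $J$ values. The teacher is nondegenerate with probability $1-O((s^2+sn)/J)$.*

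## 4 How much can one ratio teach?

### 4.1 Why depth stops hiding the units

Take two tokens with unit directions $\eta$ and $\xi$, in that order, and put $P_\xi=I-\xi\xi^\top$. On these directions, a head's output at the second position is $C\xi+\sigma(t)C(\eta-\xi)$, where $t$ is the difference of its two scores. We assign each unit a *gate* $t$ and a *multiplier* $m$.

| Unit | Gate $t$ | Multiplier $m$ |
|---|---|---|
| Head | $\xi^\top A_1\eta-\xi^\top S\xi$ | $a^\top P_\xi C(\eta-\xi)$ |
| Neuron | $\varphi(w^\top\xi)$ | $(w^\top\xi)(u^\top\xi)\,a^\top P_\xi v$ |

For a head $h$, let $y_h(\eta)$ be the sum of the outputs of all units in earlier layers, each evaluated on the single normalized token $\eta$. A head contributes $C\eta$ to this sum.

**Theorem 1 (Depth disappears at first order).** *The function $(\delta,\varepsilon)\mapsto f(\eta/\delta,\xi/\varepsilon)$, defined for $\delta,\varepsilon>0$, extends holomorphically to $|\delta|,|\varepsilon|\le c/(sB^6)$, where $c>0$ depends only on $\varphi$. At the origin its value is $a^\top\xi$, and*
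$$F(\xi,\eta):=\partial_\varepsilon f=\sum_{\text{heads }h}a^\top P_\xi C_h\xi+\sum_{\text{units }\nu}m_\nu\,\sigma(t_\nu),\tag{1}$$
$$G(\xi,\eta):=\partial_\delta\partial_\varepsilon f=\sum_{\text{heads }h}\Big[m_h\,\big(\xi^\top A_{1,h}P_\eta y_h\big)\,\sigma'(t_h)+\big(a^\top P_\xi C_hP_\eta y_h\big)\,\sigma(t_h)\Big].\tag{2}$$
*For rational $\xi,\eta$, these three numbers can be computed to any number of bits in polynomial time, from queries of norm $O(sB^6)$.*

Equation (1) contains every unit and no information about order. Equation (2) records the order through the vectors $y_h$.

### 4.2 Recovering the teacher, and its cost

**Theorem 2 (Exact distillation at any depth).** *There is a randomized algorithm with the following guarantee. It is given $n,s,B,D$ and query access to $f$ for a nondegenerate teacher. It runs in time*
$$\operatorname{poly}(n,s,B,\log D).$$
*With probability at least $0.99$, it outputs a network with the same numbers of layers, heads and neurons as the teacher. The residual states of the two networks agree exactly, after every sublayer and at every position, on every input sequence.*

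*Each query consists of two tokens of norm $O(sB^6)$ and requests polynomially many bits.*

The degree of the polynomial does not depend on $L$. The algorithm is not told the depth or the sizes of the layers.

**Corollary 1 (Complete conditional transfer).** *Fix $y\notin\{1,2\}$, and suppose the oracle returns $\log q$ for $q=\operatorname{softmax}(z_{\neg y})$. Under the assumptions and bounds of Theorem 2, one obtains a student whose conditional distribution equals $q$ on every input.*

Only row $y$ of the output matrix remains unknown. It controls the confidence in $y$, which is the coordinate that Yuan and Tao (2026) leave free to protect the student's margins.

**A concrete example.** Let $a=w=(1,0,\dots)$, $u=(0,1,0,\dots)$ and $v=(1,1,0,\dots)$, with $\varphi(t)=t$. On the circle $\xi=(\cos\theta,\sin\theta,0,\dots)$, this neuron contributes
$$\sigma(\cos\theta)\,\cos\theta\sin\theta\,(\sin^2\theta-\cos\theta\sin\theta)$$
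to $F$, whichever layer it occupies. The term has a pole at $\theta=\pi/2-i\operatorname{arsinh}\pi$, where $\cos\theta=i\pi$. The pole's location carries information about $w$, and its residue carries information about $u$ and $v$. The second coordinate of $v$ appears although $a$ does not read it. The final normalization exposes it, which is why one scalar output suffices.

## 5 Distillation by poles

### 5.1 Separating the units

We restrict (1) and (2) to great circles. A *circle sum of size $\Lambda$* is a function
$$\Psi(\theta)=m_0(\theta)+\sum_\nu\big[m_\nu(\theta)\sigma(t_\nu(\theta))+\mu_\nu(\theta)\sigma'(t_\nu(\theta))\big]$$
with at most $\Lambda$ terms. The $m_\nu,\mu_\nu$ are real trigonometric polynomials of degree at most 4, with coefficients bounded by $\Lambda$. The gates $t_\nu$ are pairwise nonproportional and *admissible*, meaning that:

- each is a real trigonometric polynomial of degree 1, 2 or 3;
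- its coefficients are bounded by $\Lambda$ and lie in $\mathbb Z/D'$, for a known integer $D'\le2^\Lambda$;
- its highest harmonic has amplitude at least $1/\Lambda$.

**Theorem 3 (Separation by poles).** *Suppose $\Psi$ can be evaluated to any precision at real angles with rational sine and cosine.*

*(i) Let $t$ be any admissible gate, and let $t(\theta_*)=i\pi$ with $|\operatorname{Re}\theta_*|\le\pi$. The Laurent coefficients of $\Psi$ of orders $-1$ and $-2$ at $\theta_*$ can be computed to $b$ bits in time $\operatorname{poly}(\Lambda,b)$.*

*(ii) Suppose every $\mu_\nu$ is zero, and every $m_\nu$ with $\nu\ne0$ is nonzero with coefficients in $\mathbb Z/D'$. Then all pairs $\pm(t_\nu,m_\nu)$ can be recovered exactly in time $\operatorname{poly}(\Lambda)$.*

The sign ambiguity comes from $\sigma(t)=1-\sigma(-t)$. Applying part (ii) to $F$ on polynomially many circles recovers every gate and multiplier, up to one sign per unit.

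### 5.2 Attention reveals the order

In (2), only head $h$ has a double pole where its gate equals $i\pi$. The coefficient of that pole reports the state that the head reads.

**Proposition 2 (Heads as probes).** *Suppose the gates and multipliers of a nondegenerate teacher are known up to sign. For each head $h$, one can find a nonzero rational vector $b_h$ such that*
$$E_h(\eta)=b_h^\top P_\eta\,y_h(\eta)$$
*can be computed at any rational unit vector $\eta$, to any number of bits, in polynomial time.*

The function $E_h$ is another sum of gated units, and its gates belong to exactly the neurons that precede $h$. The algorithm therefore has four steps.

1. Separate $F$ to obtain all units up to sign.
2. Separate each $E_h$ to assign the units to layers.
3. Determine the signs by solving one linear system per layer.
4. Compute the score matrices $A_r$ for longer contexts from $S$ and $A_1$.

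## 6 Conclusion

For nondegenerate pre-norm Transformers, conditional knowledge determines the entire hidden computation, and depth adds only polynomial cost to learning it. Withholding all but one probability ratio does not change this.

The result is a complexity theorem. It needs freely chosen continuous inputs and polynomially many output bits, and its polynomial has large degree. It gives no guarantee for discrete-token or fixed-precision interfaces, and it does not compress the teacher. We have not treated biases or other normalization schemes, and we report no experiments.

## Appendix A. Proofs supporting the setup and the expansion

We use the following standard results.

- **Schwartz–Zippel.** A nonzero polynomial of degree $k$ vanishes with probability at most $k/J$ when its variables are independent and uniform on sets of at least $J$ values.
- **Carbery and Wright (2001).** If $p\ne0$ has degree at most $k$ and $x$ is uniform on a cube, then $\Pr(|p(x)|\le\alpha\|p\|_2)=O(k\alpha^{1/k})$.
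- **Mahler (1953).** For each $k$ there is $c_k$ such that $|p(\pi)|\ge H^{-c_k}$ for every nonzero integer polynomial of degree at most $k$ with coefficients bounded by $H\ge2$.
- **Lenstra (1983).** Integer linear programs with a fixed number of variables are solvable in polynomial time.

We also use polynomial-time rational linear algebra, root approximation and evaluation of elementary functions.

### A.1 Proof of Proposition 1

Each condition holds when a suitable minor is nonzero. For conditions 1 and 2, such minors are plainly nonzero polynomials in the weights.

For condition 3, choose weights that make the forms distinct monomials in $\xi_1,\dots,\xi_{n-1}$. The size assumptions allow this. No nonzero polynomial in these variables is divisible by $\|\xi\|^2$. Hence some maximal minor of the forms' coefficient matrix, taken modulo $\|\xi\|^2$, is a nonzero polynomial in the weights.

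The degrees of the chosen minors sum to $O(s^2+sn)$. Schwartz–Zippel completes the proof. ∎

### A.2 Extrapolation

**Lemma 1.** *Let $g$ be holomorphic near the disc $|\zeta|\le r\le1$, and bounded on it by $A\ge2$. Its first $k$ Taylor coefficients can be computed to $b$ bits from approximate values on $[r/20,r/10]$, in time $\operatorname{poly}(k,b,\log A,\log(1/r))$.*

*Proof.* Interpolate at $J$ nodes in this interval, separated by at least $r/(100J)$. On $|\zeta|\le r/10$, Hermite's contour formula bounds the interpolation error by $2A(2/9)^J$. On the same disc, the Lagrange basis polynomials are bounded by $(20J)^J$, which controls errors in the values. Cauchy's estimate loses a further factor of at most $(10/r)^k$. Polynomial $J$ and polynomial precision therefore suffice. ∎

The nodes can be chosen rational. They can also be chosen as angles with rational sine and cosine.

### A.3 Proof of Theorem 1

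Write the second token's state as $\xi/\varepsilon+y$, where $y$ is the sum of the unit outputs added so far. Then
$$N(\xi/\varepsilon+y)=\frac{\xi+\varepsilon y}{\sqrt{(\xi+\varepsilon y)^\top(\xi+\varepsilon y)+\gamma\varepsilon^2}}=\xi+\varepsilon P_\xi y+O(\varepsilon^2).\tag{A.1}$$
The same formula holds for the first token, with $\eta$ and $\delta$. We use it to define the extension.

Suppose the complex normalized states lie within $c'/B^3$ of $\eta$ and $\xi$, for a small constant $c'$. Every gate then has imaginary part at most 1 in absolute value. On that strip $\sigma$ is holomorphic and $|\sigma|\le1$, so each unit output has norm at most $2B^3$.

As long as this holds for the earlier sublayers, $\|y\|\le2sB^3$. For $|\delta|,|\varepsilon|\le c/(sB^6)$ with $c$ small, (A.1) is therefore holomorphic and keeps the next normalized states within $c'/B^3$. Induction over sublayers proves the extension, with $|f|\le4B$.

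At $\varepsilon=0$, every sublayer sees $\xi$ at the second position. Thus $f=a^\top\xi$ there, and
$$\partial_\varepsilon f(\delta,0)=a^\top P_\xi\sum_\nu g_\nu\big(\xi,\eta_\nu(\delta)\big).$$
Here $g_\nu$ is the output of unit $\nu$ at the second position, and $\eta_\nu(\delta)$ is the normalized first token at its sublayer. Setting $\delta=0$ gives (1).

Only heads depend on $\eta_\nu$. By (A.1), $\eta_h'(0)=P_\eta y_h(\eta)$. Differentiating in $\delta$ gives (2). The computational claim follows by applying Lemma 1 in each variable. ∎

## Appendix B. Proofs supporting separation by poles

In this appendix, $\operatorname{poly}$ denotes a polynomial in $\Lambda$ that may change between occurrences. The poles of $\sigma$ are the odd multiples of $i\pi$. All are simple, with residue 1.

### B.1 Rational quantities cannot be too small at a pole

**Lemma 2.** *Let $t$ and $g$ be real trigonometric polynomials of degree at most 4, with rational coefficients of at most $h$ bits. Suppose $t$ is nonconstant and $g\ne0$. If $t(\theta_*)=i\pi$, then $|g(\theta_*)|\ge2^{-O(h)}$.*

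*Proof.* Put $z=e^{i\theta}$ and $k=\deg t$. The polynomial $T(z,\lambda)=z^k(t-i\lambda)$ has degree $2k$ in $z$. Its leading and constant coefficients are nonzero and independent of $\lambda$. The roots of $T(\cdot,\pi)$ therefore have moduli between $2^{-O(h)}$ and $2^{O(h)}$.

Let $\mathcal R(\lambda)$ be the resultant of $T$ and $z^4g$ with respect to $z$. It has bounded degree and Gaussian rational coefficients of $O(h)$ bits. If $\mathcal R(\pi)=0$, the two polynomials have a common root. That root is nonzero and algebraic, which would make $\pi$ algebraic. Hence $\mathcal R(\pi)\ne0$.

Mahler's bound, applied to the real or imaginary part of $\mathcal R$, gives $|\mathcal R(\pi)|\ge2^{-O(h)}$. Up to a power of the leading coefficient of $T$, this resultant is the product of $z^4g$ over the roots of $T(\cdot,\pi)$. Each factor is at most $2^{O(h)}$ in modulus, so each is at least $2^{-O(h)}$. ∎

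### B.2 Location and separation of the poles

For an admissible gate $t$, the extreme coefficients of $z^{\deg t}(t-i\pi)$ have modulus at least $1/(2\Lambda)$. Its roots satisfy $|z|^{\pm1}\le\operatorname{poly}$. We can thus choose $\rho=O(\log\Lambda)$, with $\rho\ge2$, such that every point $\theta_*$ in Theorem 3(i) has $|\theta_*|\le\rho-1$.

**Number of poles.** On $|\theta|\le4\rho$, all gates are bounded by $\operatorname{poly}$. Only polynomially many odd multiples of $i\pi$ are attained, and each gate attains each of them $O(\rho)$ times. Let $\mathcal Z$ be the set of these points.

Let $Z$ be the monic polynomial whose zeros are the poles of $\Psi$ in this disc, counted with multiplicity. Its degree is at most a known bound $M=\operatorname{poly}$. The function $H=Z\Psi$ is holomorphic in the disc.

**Size of $H$.** Choose a circle about 0 with radius in $[2\rho,3\rho]$ and at distance at least $1/\operatorname{poly}$ from $\mathcal Z$. Factoring $t_\nu-i\pi k$ in the variable $z$ shows that $|t_\nu-i\pi k|\ge1/\operatorname{poly}$ on this circle, for every odd $k$. Hence $|\Psi|\le\operatorname{poly}$ there. The maximum principle gives
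$$|H(\theta)|\le2^{\operatorname{poly}}\qquad(|\theta|\le2\rho).\tag{B.1}$$

**Separation.** Take $t$ and $\theta_*$ as in Theorem 3(i). For each $\nu$ and each odd $k$ of polynomial size, Lemma 2 gives two alternatives:
$$t_\nu=kt\ \text{ identically},\qquad\text{or}\qquad|t_\nu(\theta_*)-i\pi k|=|(t_\nu-kt)(\theta_*)|\ge2^{-\operatorname{poly}}.\tag{B.2}$$
The first holds for at most one pair $(\nu,k)$, because the gates are nonproportional. Lemma 2 also gives $|t'(\theta_*)|\ge2^{-\operatorname{poly}}$.

It follows that $\Psi$ has a pole of order at most 2 at $\theta_*$, and no other pole within distance $2^{-\operatorname{poly}}$.

### B.3 Continuation past unknown poles

On a disc of radius $1/\operatorname{poly}$ about 0, the function $\Psi$ is holomorphic and bounded by $\operatorname{poly}$. Lemma 1 supplies its Taylor coefficients.

Fix an integer $k$ and a tolerance $\beta$. We find a polynomial $Y$ of degree at most $M$, with largest coefficient of modulus 1, such that the coefficients of $Y\Psi$ of orders $k+1,\dots,k+M$ have modulus at most $\beta$. To do so, replace the Taylor coefficients by sufficiently accurate rationals and solve $M$ homogeneous equations in $M+1$ unknowns.

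Let $X$ be the Taylor polynomial of $Y\Psi$ of degree $k$, and consider
$$YH-ZX=Z(Y\Psi-X).$$
The right side shows that the coefficients of order at most $k+M$ are bounded by $\beta2^{\operatorname{poly}}$. Since $\deg(ZX)\le k+M$, the left side shows that all higher coefficients are those of $YH$. By (B.1), the coefficient of $YH$ of order $j$ is at most $2^{\operatorname{poly}}(2\rho)^{-j}$. Taking $\beta=(4\rho)^{-k-M}$ gives
$$|YH-ZX|\le2^{\operatorname{poly}-k}\qquad(|\theta|\le\rho).\tag{B.3}$$
The polynomial in the exponent does not depend on $k$.

Suppose $|\theta|\le\rho$ and $\theta$ is at distance at least $\Delta\in(0,1]$ from all roots of $Y$. Then
$$|Y(\theta)|\ge(\Delta/4\rho)^M.\tag{B.4}$$
Indeed, write $Y=c\prod_j(\theta-r_j)$. Its normalization implies $|c|\prod_j\max(1,|r_j|)\ge2^{-M}$, and each ratio $|\theta-r_j|/\max(1,|r_j|)$ is at least $\Delta/2\rho$.

### B.4 Proof of Theorem 3(i)

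By (B.1) and the separation of poles, $(\theta-\theta_*)^2\Psi(\theta)$ is holomorphic and bounded by $2^{\operatorname{poly}}$ on a disc of radius $2^{-\operatorname{poly}}$ about $\theta_*$. We need its first two Taylor coefficients. By Lemma 1, it suffices to evaluate $\Psi$ at nodes whose distance from all poles is at least $2^{-\operatorname{poly}}$.

Near such a node, take $M+1$ points spaced $2^{-j}$ apart. One of them is at distance at least $2^{-j-1}$ from every root of $Y$. At the point where $|Y|$ is largest, (B.3) and (B.4) give
$$|\Psi-X/Y|\le2^{\operatorname{poly}+Mj-k}.$$
Moving from that point to the node changes $\Psi$ by at most $2^{\operatorname{poly}-j}$. Choose $j$, and then $k$, polynomially large in $\Lambda$ and $b$. This gives the required accuracy. ∎

### B.5 Proof of Theorem 3(ii)

**Every gate produces a root of $Y$.** Let $t_\nu(\theta_*)=i\pi$ with $|\operatorname{Re}\theta_*|\le\pi$. The residue of $\Psi$ there is $m_\nu(\theta_*)/t_\nu'(\theta_*)$. By Lemma 2 its modulus is at least $2^{-\operatorname{poly}}$. Separation gives $|Z'(\theta_*)|\ge2^{-\operatorname{poly}}$, so $|H(\theta_*)|\ge2^{-\operatorname{poly}}$.

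Since $Z(\theta_*)=0$, (B.3) yields $|Y(\theta_*)|\le2^{\operatorname{poly}-k}$. By (B.4), a root of $Y$ lies within $2^{-j}$ of $\theta_*$ once $k$ is a large enough polynomial in $\Lambda$ and $j$.

**Roots give candidate gates.** For each approximate root $\tilde\theta$ of $Y$ in $|\theta|\le\rho$, seek a trigonometric polynomial $t$ of degree at most 3 such that:

- its coefficients lie in $[-\Lambda,\Lambda]\cap\mathbb Z/D'$;
- the real and imaginary parts of $t(\tilde\theta)-i\pi$ have absolute value at most $2^{-j/2}$.

After the numerical data are rounded, this is an integer program in seven variables. Suppose $\tilde\theta$ is the root near $\theta_*$ and $j$ is a large enough polynomial. Then $t_\nu$ is a solution. It is the only one, by Lemma 2 applied to $t-t_\nu$.

Keep one solution per root, and discard solutions that are not admissible. The resulting list has polynomial length and contains every $t_\nu$.

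**False candidates can be removed.** For each candidate $t$, use part (i) to compute the residue at a solution of $t=i\pi$. By (B.2), the residue is zero unless $t=t_\nu/k$ for some $\nu$ and odd $k$. In that case its modulus is at least $2^{-\operatorname{poly}}$, by Lemma 2. We can therefore distinguish the two cases.

From each proportionality class of surviving candidates, keep one of largest norm. It equals $\kappa t_\nu$ for a sign $\kappa$.

**Residues give the multipliers.** At a solution $\theta_*$ of $\kappa t_\nu=i\pi$, the residue multiplied by $\kappa t_\nu'(\theta_*)$ is $\kappa m_\nu(\theta_*)$. A second integer program, in nine variables, recovers $\kappa m_\nu$ from this value. Lemma 2 again gives uniqueness. ∎

## Appendix C. Proofs supporting exact recovery

We use the following observation several times.

**Lemma 3.** *Let $b\ne0$, and let $\Gamma$ be a homogeneous polynomial vector field. If $b^\top P_\xi\Gamma(\xi)=0$ on the unit sphere, then $\|\xi\|^2$ divides $\xi^\top\Gamma(\xi)$. In particular, a constant field with this property is zero.*

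*Proof.* By homogeneity, $\|\xi\|^2\,b^\top\Gamma=(b^\top\xi)(\xi^\top\Gamma)$ identically. The polynomial $\|\xi\|^2$ is irreducible and does not divide $b^\top\xi$. ∎

### C.1 Choosing the circles

Let $\mathcal H_x=I-2xx^\top/\|x\|^2$, and let $e_1,\dots,e_n$ be the standard basis. Draw $x$ and $x'$ from fine grids in $[-1,1]^n$ and $\{0\}\times[-1,1]^{n-1}$, respectively. Set
$$e=\mathcal H_xe_1,\qquad e'=\mathcal H_x\mathcal H_{x'}e_2,\qquad\xi(\theta)=e\cos\theta+e'\sin\theta .$$
The vectors $e,e'$ are rational and orthonormal. With real $x,x'$, this construction reaches every orthonormal pair.

Draw $(n+1)^4$ circles with the same $x$ and independent $x'$. All of them pass through $e$. For grids of sufficiently large polynomial size, the following hold with probability at least $0.999$.

**(a) The gates are admissible, for every rational unit vector $\eta$.** Only the amplitude bound needs proof. It suffices that $|w^\top e|$ and $|e^\top Se-e'^\top Se'|$ are at least inverse polynomial.

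Each quantity reaches $1/B$ for some orthonormal pair. For the second, this uses the fact that $S$ is indefinite, which follows from condition 2. After denominators are cleared, both quantities become polynomials of bounded degree in $(x,x')$.

At bounded degree, expansion in Legendre polynomials gives $\|p\|_\infty\le\operatorname{poly}(n)\|p\|_2$ on the cube. Carbery–Wright now gives the amplitude bound with any inverse-polynomial failure probability. Rounding to a fine enough grid preserves it.

**(b) The gates are pairwise nonproportional on each circle, for every $\eta$.** Neuron gates are odd in $\xi$, while a head gate has the nonzero even part $-\xi^\top S\xi$. This separates the two types. Within a type, condition 1 and Schwartz–Zippel keep the restricted linear forms $w^\top\xi$, and the restricted quadratic forms $\xi^\top S\xi$, nonproportional. Two neuron gates then have different real zeros, and two head gates have nonproportional even parts.

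**(c) The multipliers are nonzero on each circle, for every $\eta$.** A neuron's multiplier is a product of nonzero polynomial functions on the sphere, by condition 3 and Lemma 3. A head's multiplier has odd part $-a^\top P_\xi C\xi$, which is nonzero for the same reasons and does not depend on $\eta$. Apply Schwartz–Zippel.

**(d) The point $e$ distinguishes the units.** The numbers $|w^\top e|$ are distinct and nonzero, and so are the numbers $|e^\top Se|$. Also $A_1^\top e\ne0$ for every head. These follow from conditions 1 and 2 by Schwartz–Zippel.

**(e) The circles determine every polynomial function of degree at most 4 on the sphere.** A fixed nonzero function is nonzero on some circle through $e$, and hence on a random one with high probability. Each new circle therefore reduces the dimension of the space of functions vanishing on all circles so far, until that space is zero. The initial dimension is at most $(n+1)^4$.

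### C.2 Recovering the units up to sign

First compute $a^\top e_k$ for every $k$ by Theorem 1, and round to obtain $a$ exactly.

For each circle and each $\eta\in\{e_1,\dots,e_n\}$, apply Theorem 3(ii) to $F(\xi(\theta),\eta)$. Properties (a)–(c) verify its hypotheses. A suitable $D'$ is computed from $D$, $\varphi$ and the denominators of $e,e'$.

Parity identifies the type of each unit. Match neurons across runs by the gate value $\varphi(w^\top e)$, and heads by the even part $-e^\top Se$. By (d), this matching is unambiguous, and it lets us use one consistent sign for each unit. By (e), linear algebra then recovers $\kappa_\nu t_\nu$ and $\kappa_\nu m_\nu$ on the whole sphere, where $\kappa_\nu\in\{\pm1\}$ is unknown.

**Heads.** For $\eta=e_k$, the odd and even parts of the gate give $\kappa A_1e_k$ and $\kappa S$. The even part of the multiplier is $a^\top P_\xi(\kappa Ce_k)$, which determines $\kappa Ce_k$ by Lemma 3. We thus obtain
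$$(\tilde A_1,\tilde S,\tilde C)=\kappa(A_1,S,C).$$

**Neurons.** The function $\varphi$ is odd and strictly increasing. The gate's values at $e_1,\dots,e_n$ therefore give $\tilde w=\kappa w$. The recovered multiplier is
$$(\tilde w^\top\xi)\,a^\top P_\xi W\xi,\qquad W=vu^\top .$$
Solve a linear system for any rational matrix $W'$ that gives the same multiplier. The identity in the proof of Lemma 3 shows that, for some scalar $\lambda$,
$$\operatorname{sym}(W'-W)=\lambda I,\qquad a^\top(W'-W)=\lambda a^\top .$$
The matrix $\operatorname{sym}W$ has rank at most 2 and $n\ge5$. Hence $\lambda$ is the unique eigenvalue of $\operatorname{sym}W'$ with multiplicity at least $n-2$. It is rational and can be computed exactly.

We now know $\operatorname{sym}W$ and $a^\top W=(a^\top v)u^\top$. The latter gives $u$ up to a nonzero scale, by condition 2. The map $v\mapsto\operatorname{sym}(vu^\top)$ is injective, so we obtain $W$ exactly.

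### C.3 Proof of Proposition 2

Fix one circle from C.1 and a rational unit vector $\eta$. By (2), (a) and (b), the function $G(\xi(\theta),\eta)$ is a circle sum. Its size is polynomial in the problem parameters and the bit length of $\eta$.

Write $\tilde t=\kappa_ht_h$ and $\tilde m=\kappa_hm_h$, and choose $\theta_*$ with $\tilde t(\theta_*)=i\pi$. The coefficient of $(\theta-\theta_*)^{-2}$ in $G$ is
$$-\frac{\tilde m(\theta_*)}{\tilde t'(\theta_*)^2}\;\xi(\theta_*)^\top\tilde A_1P_\eta y_h(\eta).$$
The unknown sign occurs twice in the numerator and cancels.

Theorem 3(i) computes this coefficient. The fraction in front is known, and its modulus is at least $2^{-\operatorname{poly}}$ by (c) and Lemma 2. Dividing by it gives $\alpha\cos\theta_*+\alpha'\sin\theta_*$, where
$$\alpha=e^\top\tilde A_1P_\eta y_h(\eta),\qquad\alpha'=e'^\top\tilde A_1P_\eta y_h(\eta)$$
are real.

Taking real and imaginary parts gives a $2\times2$ system for $(\alpha,\alpha')$, with determinant $\tfrac12\sinh(2\operatorname{Im}\theta_*)$. The gate is real on the real axis and has polynomially bounded coefficients, so $|\operatorname{Im}\theta_*|\ge1/\operatorname{poly}$. We can therefore compute $\alpha$ to any precision in polynomial time.

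Finally, $\alpha=E_h(\eta)$ for $b_h=\tilde A_1^\top e$, and this vector is nonzero by (d). ∎

### C.4 Recovering the layers

Draw a fresh random circle for $\eta$. On it, $E_h$ is a trigonometric polynomial plus one gated term for each neuron preceding $h$. That term has multiplier
$$(w^\top\eta)(u^\top\eta)\,b_h^\top P_\eta v,$$
which is nonzero on the sphere by Lemma 3. As in C.1, the hypotheses of Theorem 3(ii) hold for all heads with probability at least $0.999$.

Apply that theorem, using Proposition 2 as its oracle. Comparing the returned gates with the known ones gives the set of neurons that precede $h$.

For a head in layer $\ell$, this set consists of the neurons in layers $1,\dots,\ell-1$. Every sublayer is nonempty, so these sets increase strictly with $\ell$. Ordering them assigns every head to its layer. Their successive differences assign the neurons of layers $1,\dots,L-1$. The remaining neurons belong to layer $L$.

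### C.5 Recovering the signs

Proceed through the layers in order, and suppose the signs in layers below $\ell$ are known. We can evaluate $b^\top P_\eta$ applied to the sum of all single-token unit outputs in layers $1,\dots,\ell$, for a known $b\ne0$. For $\ell<L$, use $E_h$ with $h$ in layer $\ell+1$. For $\ell=L$, use $F(\eta,\eta)$ and $b=a$.

The activation satisfies
$$t\,\sigma(\varphi(t))=\tfrac t2\tanh\big(\varphi(t)/2\big)+\tfrac t2 .$$
The first term is even, so it does not depend on the sign of $w$. Subtract these terms for layer $\ell$, together with all outputs of earlier layers. What remains is
$$\sum_{\text{heads }h\text{ in }\ell}\kappa_h\,b^\top P_\eta\tilde C_h\eta+\frac12\sum_{\text{neurons }j\text{ in }\ell}\kappa_j\,(\tilde w_j^\top\eta)\,b^\top P_\eta W_j\eta.\tag{C.1}$$

The functions multiplying the signs are linearly independent. The head terms are odd and the neuron terms are even, so a dependence would give one within a single type. By Lemma 3, that would contradict condition 3.

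Evaluate (C.1) at as many independent random points $\eta=\mathcal H_xe_1$ as there are unknown signs. By Schwartz–Zippel, the resulting matrices are invertible for all layers with probability at least $0.999$. Their entries are rationals of polynomial bit length, so their inverses have norm at most $2^{\operatorname{poly}}$. Solve to polynomial precision and round to obtain the signs.

### C.6 Longer contexts and completion of Theorem 2

We now know every neuron and, for every head, the matrices $A_1$, $S$ and $C$.

The column and row spaces of $A_1=Q^\top RK$ are the row spaces $\mathcal Q$ of $Q$ and $\mathcal K$ of $K$. By condition 2, $\mathcal Q\cap\mathcal K=\{0\}$. An antisymmetric matrix with columns in $\mathcal Q$ and rows in $\mathcal K$ is therefore zero. Hence $A_0$ is the unique matrix with columns in $\mathcal Q$, rows in $\mathcal K$ and symmetric part $S$. We find it by linear algebra.

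Since $Q$ and $K$ have full row rank, the pseudoinverse of $A_0$ is $A_0^+=K^+(Q^\top)^+$. Consequently,
$$A_r=A_1(A_0^+A_1)^{r-1}\qquad(r\ge1).$$
Take any rank factorization $A_0=\hat Q^\top\hat K$, and put $\hat R=(\hat Q^\top)^+A_1\hat K^+$. Then $\hat Q^\top\hat R^r\hat K=A_r$ for every $r\ge0$. Factoring each $C$ and each $W$ completes a student with the stated architecture.

Every student unit computes the same function as the corresponding teacher unit and occupies the same sublayer. By induction over sublayers, the residual states agree on every input sequence.

It remains to bound the cost. The algorithm makes polynomially many calls to polynomial-time procedures. These calls are nested to constant depth. The deepest chain is Theorem 3(ii), Proposition 2, Theorem 3(i), Theorem 1. The loop in C.5 passes only exact signs from one layer to the next, so precision requirements do not compound with $L$.

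All teacher queries are made through Theorem 1, so each has two tokens of norm $O(sB^6)$. The total failure probability is below $0.01$. Stopping at the polynomial time bound handles unsuccessful random choices. This proves Theorem 2. ∎

### C.7 Proof of Corollary 1

Apply Theorem 2 to $\log q_1-\log q_2$. For each $k\ne y$, the function $\log q_k-\log q_1$ has the same form as $f$, with $a$ replaced by the difference of rows $k$ and $1$ of $U$. The value at the origin in Theorem 1, followed by rounding, recovers this difference exactly. These differences and the final residual state determine $q$ on every input. ∎
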